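# A Short Proof of the Generalization Bound for Two-Stage Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage kernel learning rests on the premise that a kernel which classifies pairs of instances well can be used to classify single instances well. Kumar et al. (2012) made this precise with a finite sample bound, proved through a feature space construction and a Rademacher complexity analysis. In this paper we derive their theorem from one pointwise inequality and one application of Hoeffding's inequality to real random variables. The proof gives an explicit constant, and it involves no feature space, no optimization problem and no uniform convergence. A separate short argument improves the sampling term from order $1/\sqrt n$ to order $1/n$.

## 1. Introduction

A kernel method can only be as good as its kernel, and Multiple Kernel Learning (MKL) lets the data choose that kernel by combining a given set of base kernels. One-stage methods fit the combination and the classifier together (Lanckriet et al., 2004). Two-stage methods fit the combination first, using a criterion defined on pairs of labeled instances, and train the classifier afterwards (Cristianini et al., 2001; Cortes et al., 2012). They therefore need a guarantee that success on pairs carries over to the original task.

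Kumar et al. (2012) gave such a guarantee when the criterion is the hinge loss on pairs. Their main result (Theorem 3.1 of that paper) says that one can efficiently learn a classifier whose error exceeds this loss by at most a term of order $1/\sqrt n$. The proof has two parts. Jensen's inequality first shows that the population mean of the signed feature vectors is a good linear predictor. A norm-constrained support vector machine (SVM) is then shown to compete with that predictor, using Theorem 21 of Bartlett & Mendelson (2002). This second part rests on bounded differences, symmetrization, the contraction principle, and an estimate of the Rademacher complexity of a Hilbert ball. Kar (2013) later analyzed the learning of the kernel combination itself, and kept the same route from kernel to classifier. It is the simplest published proof that we know of.

In this paper we show that the second part can be removed altogether. We apply convexity to the sample mean instead of the population mean. This bounds the error of an explicit classifier by an average of $n$ independent bounded numbers, each of which has the pairwise hinge loss as its expectation. Hoeffding's inequality finishes the proof.

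The ingredients are known. The classifier is the Parzen window, or kernel mean, rule (Cristianini et al., 2001; van Rooyen et al., 2015). Passing from a pairwise loss to a mean classifier by convexity is the idea of the first part of the original proof. It also drives the analysis of contrastive learning by Arora et al. (2019), who use both population means and means of finite blocks. Bounding the risk of an average predictor by the average of the risks is familiar from online-to-batch conversion (Cesa-Bianchi et al., 2004). Our contribution is the observation that, applied in this order, these ideas prove the whole theorem. We also give a faster rate for the same classifier, which to our knowledge is new.

## 2. Method

Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$ and let $K_1,\dots,K_p$ be base kernels. Following Kumar et al. (2012), a pair of labeled instances $(x,y),(x',y')$ defines a *K-example* and a *K-label*,

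$$z_{xx'}=(K_1(x,x'),\dots,K_p(x,x')),\qquad t_{yy'}=2\cdot\mathbf 1\{y=y'\}-1=yy'.$$

A function $h:\mathbb R^p\to\mathbb R$ is a *K-classifier* if $K(x,x')=h(z_{xx'})$ is a positive semi-definite (PSD) kernel. As in the original theorem, $h$ is fixed independently of the training sample and $K(x,x)\le R^2$ for all $x$. We take $K$ to be measurable. The $2\times2$ Gram matrices of $K$ have non-negative determinant, so

$$|K(x,x')|\le R^2\qquad\text{for all }x,x'. \tag{1}$$

Write $[s]_+=\max\{0,s\}$. The expected hinge loss of $h$ at margin $\gamma>0$ and the error of a classifier $f$ are

$$HL_{h,\gamma}=E_{((x,y),(x',y'))\sim P\times P}\left[1-\frac{yy'K(x,x')}{\gamma}\right]_+,\qquad \operatorname{err}(f)=P_{(x,y)}\big(yf(x)\le0\big).$$

Given a training sample $(x_i,y_i)_{i=1}^n$, we use the classifier

$$\hat f(x)=\frac1n\sum_{i=1}^n y_iK(x,x_i). \tag{2}$$

Learning it amounts to storing the sample, and a prediction costs $n$ evaluations of $K$. It requires no knowledge of $\gamma$, $R$ or the confidence level.

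The idea of the proof is to regard each labeled instance $(x',y')$ as a classifier in its own right, namely $x\mapsto y'K(x,x')$. The expected hinge loss of this classifier is

$$g(x',y')=E_{(x,y)\sim P}\left[1-\frac{yy'K(x,x')}{\gamma}\right]_+. \tag{3}$$

The mean of $g$ under $P$ is exactly $HL_{h,\gamma}$. A training sample thus supplies $n$ independent classifiers whose expected loss is already the target value, and $\hat f$ is their average.

### 2.1. Connection to Support Vector Machines

The theorem of Kumar et al. (2012) asserts that a good classifier can be learned efficiently, and leaves the learner open. Their proof uses the hinge loss minimizer over a ball, by way of an auxiliary lemma about arbitrary good kernels. We neither use nor reprove that lemma.

Our classifier is nevertheless also an SVM with kernel $K$, a strongly regularized one. This is well known (see van Rooyen et al., 2015) and is not needed below, but it is quick to check. Let $\phi$ be a feature map for $K$, let $C>0$ satisfy $CnR^2\le1$, and consider

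$$\min_w\ \frac12\|w\|^2+C\sum_{i=1}^n\big[1-y_i\langle w,\phi(x_i)\rangle\big]_+ .$$

Dropping the positive parts gives a lower bound on the objective, and this lower bound is uniquely minimized by $w_0=C\sum_i y_i\phi(x_i)$. We have $\langle w_0,\phi(x)\rangle=Cn\hat f(x)$, which lies in $[-1,1]$ by (1). The two objectives therefore agree at $w_0$. Hence $w_0$ is the SVM solution, and it makes the same predictions as $\hat f$.

### 2.2. Connection to Learning with Similarity Functions

Earlier analyses of averaging rules show that the empirical predictor is close to its population version. Balcan & Blum (2006) do this with Hoeffding's inequality at each test point, followed by Markov's inequality. The excess error then appears inside a logarithm, so in the present setting that argument loses a logarithmic factor. The loss can be avoided by using concentration of the mean in Hilbert space (see van Rooyen et al., 2015), at the price of a feature space and a vector inequality.

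Our proof of the main theorem never compares $\hat f$ with a population predictor. The test point is integrated out in (3) before any concentration is used, which leaves a single real average to control. Positive semi-definiteness enters only through (1). The theorem therefore holds, with the same proof, for every similarity function bounded by $R^2$ in absolute value. Kumar et al. (2012) anticipated an extension of this kind in a footnote.

## 3. Theoretical Results

We now state the theorem of Kumar et al. (2012), with an explicit classifier and with the constant in their $\mathcal O(\cdot)$ term equal to $\sqrt2$. Complete proofs are in the supplementary material below.

**Theorem 3.1** *Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$, let $h$ be a K-classifier with $h(z_{xx})\le R^2$ for all $x\in\mathcal X$, and let $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over an IID sample of size $n$ from $P$, the classifier $\hat f$ of Equation 2 satisfies*

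$$\operatorname{err}(\hat f)\le HL_{h,\gamma}+\sqrt{\frac{2R^4\ln(1/\delta)}{\gamma^2n}}.$$

Two facts give the theorem. The first is deterministic. The second is the classical inequality of Hoeffding (1963), and it is the only outside result that the proof uses.

**Lemma 3.2** *For every sample, $\operatorname{err}(\hat f)\le\frac1n\sum_{i=1}^n g(x_i,y_i)$.*

**Lemma 3.3 (Hoeffding)** *Let $Z_1,\dots,Z_n$ be IID real random variables with values in an interval of length $L$. With probability at least $1-\delta$,*

$$\frac1n\sum_{i=1}^nZ_i\le E[Z_1]+L\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

If we do make use of the feature space, we can say more. The next result is not needed for Theorem 3.1. For it we make the usual assumption that $K(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi$ into a separable Hilbert space.

**Theorem 3.4** *In the setting of Theorem 3.1, write $e=\operatorname{err}(\hat f)$. With probability at least $1-\delta$,*

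$$e\ \le\ 2e-e^2\ \le\ HL_{h,\gamma}+\frac{R^2\big(1+\sqrt{2\ln(1/\delta)}\big)^2}{\gamma n}.$$

For fixed $\delta$, the sample size that guarantees error $HL_{h,\gamma}+\epsilon$ thus drops from order $R^4/(\gamma\epsilon)^2$ to order $R^2/(\gamma\epsilon)$. When the right-hand side is small, the error is at most about half of it. The gain comes from symmetry, since a misclassified instance can occupy either position in a pair.

## 4. Conclusions and Future Work

The hinge loss of a kernel on pairs is the mean loss of the classifiers defined by single training instances. Averaging those classifiers proves the generalization bound for two-stage kernel learning in a few lines, and the same average in fact satisfies a bound with a $1/n$ sampling term. It would be interesting to know whether the faster rate also holds for an SVM with weak regularization, and whether it extends to similarity functions that are not PSD.

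## Supplementary Material

### A. Proof of the Main Theorem

**Proof of Lemma 3.2.** For every $(x,y)$, convexity of $[\,\cdot\,]_+$ gives

$$\mathbf 1\{y\hat f(x)\le0\}\ \le\ \left[1-\frac{y\hat f(x)}{\gamma}\right]_+\ \le\ \frac1n\sum_{i=1}^n\left[1-\frac{yy_iK(x,x_i)}{\gamma}\right]_+ .$$

Take the expectation over $(x,y)\sim P$, with the sample held fixed. ∎

**Proof of Theorem 3.1.** The function $g$ does not depend on the sample, so the variables $Z_i=g(x_i,y_i)$ are IID, with mean $HL_{h,\gamma}$. By (1) they lie in $[1-R^2/\gamma,\ 1+R^2/\gamma]$. Lemma 3.2, followed by Hoeffding's inequality with $L=2R^2/\gamma$, shows that with probability at least $1-\delta$,

$$\operatorname{err}(\hat f)\ \le\ \frac1n\sum_{i=1}^nZ_i\ \le\ HL_{h,\gamma}+\frac{2R^2}{\gamma}\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

This is the stated bound. ∎

### B. Proof of the Faster Rate

**Proof of Theorem 3.4.** Let $u=y\phi(x)$ and $u'=y'\phi(x')$ come from two fresh independent draws from $P$, so that $yy'K(x,x')=\langle u,u'\rangle$ and $\|u\|\le R$. Put

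$$m=E[u],\qquad \hat m=\frac1n\sum_{i=1}^ny_i\phi(x_i).$$

Then $y\hat f(x)=\langle\hat m,u\rangle$.

First hold the sample fixed. Let $I=\mathbf 1\{\langle\hat m,u\rangle\le0\}$ and $I'=\mathbf 1\{\langle\hat m,u'\rangle\le0\}$ indicate the two possible mistakes, and let $b=E[Iu]$. Then $E[I]=e$ and $\langle\hat m,b\rangle\le0$. Since $I+I'-II'$ takes only the values $0$ and $1$, independence gives

$$HL_{h,\gamma}\ \ge\ E\left[(I+I'-II')\left(1-\frac{\langle u,u'\rangle}{\gamma}\right)\right]\ =\ 2e-e^2-\frac{2\langle m,b\rangle-\|b\|^2}{\gamma}.$$

Using $\langle\hat m,b\rangle\le0$ and then completing the square,

$$2\langle m,b\rangle-\|b\|^2\ \le\ 2\langle m-\hat m,b\rangle-\|b\|^2\ \le\ \|m-\hat m\|^2 .$$

Every sample therefore satisfies

$$2e-e^2\ \le\ HL_{h,\gamma}+\frac{\|m-\hat m\|^2}{\gamma}. \tag{4}$$

It remains to recall the standard estimate for $F=\|m-\hat m\|$. The inequality of McDiarmid (1989) states that if a function $F$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $F\le E[F]+c\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$. Here $c=2R/n$. Moreover $E[F^2]=(E\|u\|^2-\|m\|^2)/n\le R^2/n$, so $E[F]\le R/\sqrt n$. With probability at least $1-\delta$, then,

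$$\|m-\hat m\|\le\frac{R}{\sqrt n}\Big(1+\sqrt{2\ln(1/\delta)}\Big).$$

Substituting into (4) gives the second inequality of the theorem. The first holds because $0\le e\le1$. ∎
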